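\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ep}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1:}}

\title{Spite-Free Mechanisms with Many Items:\\ Characterizations for Two Agents and under Population Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aradhye, Lagziel, and Solan described the deterministic, individually rational mechanisms that sell one item and are immune to spiteful bidding. They left the case of several items open. We solve it for two agents and any number of items: the answer consists of list prices and nested residual menus. For more agents, we show that a population monotone mechanism (one in which no agent gains from the presence of another) is individually rational and spite-free if and only if all its two-agent restrictions have this form. If, in addition, each agent can only be served or not, we obtain a closed form, a monotone tree of posted prices. With one item, population monotonicity follows from the other requirements, so we recover the single-item theorem, with a correction at ties. Without population monotonicity, such structure can fail completely: every individually rational and incentive compatible combinatorial auction can be embedded in a spite-free one by adding six agents and four items.
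\end{abstract}

\section{Introduction}

In the Israeli 5G auction of 2020, one operator paid about $30\%$ more than a competitor for a worse package of frequencies, and publicly blamed its rivals' wish to hurt it. \citet{ALS} recount this episode, along with similar ones in Switzerland and Austria, and ask which mechanisms leave no room for such conduct. Their agents care first about their own payoff. Among bids that are equally good for herself, an agent prefers one that hurts some rival and helps none. A mechanism in which these agents bid truthfully is \emph{Spite-Free Incentive Compatible} (SIC).

Their main theorem states that the Individually Rational (IR) and SIC mechanisms for a single item are the threshold mechanisms, which offer the item at fixed prices in a fixed order. Their proof passes through a stronger property, \emph{Extreme SIC} (ESIC): no agent can hurt a rival at no cost to herself, even if she helps another rival by doing so. Spectrum auctions, however, sell many items, and the characterization for that case is the main problem left open in their paper.

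Our main result, Theorem~\ref{thm:main}, extends the characterization to any number of items. Threshold mechanisms are replaced by \emph{nested-menu mechanisms}. In such a mechanism each of two agents has list prices, and the bundle she demands at these prices determines the menu of her opponent. The menus that an agent may face are nested, and a bundle that worsens the opponent's menu is always available at its list price. For two agents, these are exactly the IR and SIC mechanisms. For more agents, we assume \emph{population monotonicity}: no agent is better off than she would be if one of her rivals bid zero. Under this assumption, a mechanism is IR and SIC if and only if it is IR and ESIC, and if and only if every pair of agents faces a nested-menu mechanism once the other bids are fixed. The difficulty is that SIC is not a condition on pairs, since harm to one rival is excused by a gain to another.

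Theorem~\ref{thm:tree} treats environments in which each agent is either served or not, such as multi-unit auctions with unit demand. There, the IR, SIC, and population monotone mechanisms are exactly those that follow an adaptive sequence of posted prices in which an acceptance never helps a later agent. For a single item, IR and SIC imply population monotonicity, so the earlier theorem is recovered as a special case. Its treatment of ties turns out to need a correction, which we provide.

Finally, we show that population monotonicity cannot simply be dropped. SIC and ESIC already differ with three agents and two items. With more agents and items, SIC mechanisms are as varied as incentive compatible ones. By Theorem~\ref{thm:embed}, any IR and incentive compatible combinatorial auction, including VCG, can be extended to an IR and SIC mechanism with six more agents and four more items. The extension runs the original auction whenever each new agent bids at least $\ep$ for a designated item, where $\ep>0$ is arbitrary.

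\subsection{Related work}

Spite in auctions was modeled as a weight on the rivals' profits by \citet{MSR}, and as a lexicographic preference by \citet{JK}. The closest work is that of \citet{ALS}, from which we take the model and both notions of spitefulness. For several items they give necessary conditions, as well as a family of SIC mechanisms for identical items with decreasing marginal values. We also borrow their device of lowering a winner's bid until she is indifferent.

A second strand concerns nonbossy mechanisms, in which an agent cannot change the outcome of others without changing her own. \citet{PSZ} show that the truthful, IR, and nonbossy mechanisms for one item are sequential posted prices, and they describe such mechanisms in single-parameter environments by decision lists. Related results for unit-demand agents appear in \citet{SL} and \citet{KN}. These results do not characterize SIC. An SIC mechanism may be bossy (Theorem~\ref{thm:embed}), and a nonbossy mechanism may let an indifferent agent hurt a rival by switching bundles.

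Without money, \citet{RA} show that efficient and strategy-proof mechanisms for two agents are local dictatorships, and they characterize group strategy-proofness through two-agent restrictions. The pairwise form of Theorem~\ref{thm:main} follows their approach, and condition (N2) below resembles a local dictatorship with prices. \citet{Juarez} derives sequential mechanisms, similar to our trees, from group strategy-proofness and a tie-breaking axiom. Population monotonicity goes back to \citet{Thomson}, and \citet{EKP} combine it with strategy-proofness in house allocation. The joint offers used in our examples are simple cases of the mechanisms of \citet{Moulin}.

\subsection{The structure of the paper}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:char} states the characterizations. Section~\ref{sec:ext} examines mechanisms that are not population monotone and lists open problems. The three theorems are proved in the appendices.

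\section{The Model}\label{sec:model}

The set of agents is $I=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has a finite set $X_i$ of \emph{bundles}, which contains the empty bundle $\emptyset$. The feasible allocations form a nonempty subset of $\prod_i X_i$ that is closed under replacing a bundle by $\emptyset$. An agent who gets a nonempty bundle is \emph{served}. In the \emph{combinatorial auction} with a set $S$ of $K\ge1$ items, $X_i=2^S$ and an allocation is feasible if its bundles are disjoint. This is the multi-item model of \citet{ALS}. An environment is \emph{binary} if $|X_i|=2$ for every $i$.

A valuation, or \emph{type}, of agent $i$ is any function $v_i:X_i\to\mathbb R_+$ with $v_i(\emptyset)=0$. A bid is a reported type. A (deterministic) mechanism $M=(A,P)$ maps each bid profile to a feasible allocation and to nonnegative payments. The payoff of a truthful agent $i$ at the profile $v$ is
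\[
U_i(v)=v_i(A_i(v))-P_i(v).
\]
If agent $i$ alone deviates to $b_i$, the others obtain the vector $U_{-i}(b_i,v_{-i})$. Inequalities between vectors or functions are coordinatewise.

\subsection{Simple properties of mechanisms}

A mechanism is IR if $U(v)\ge0$ for all $v$. It is \emph{Incentive Compatible} (IC) if, for all $v$, $i$, and $b_i$,
\[
v_i(A_i(b_i,v_{-i}))-P_i(b_i,v_{-i})\le U_i(v).
\]
When equality holds, the bid $b_i$ is \emph{costless} for $v_i$ against $v_{-i}$. A mechanism is \emph{single-winner} if it never serves two agents at once. It is \emph{Population Monotone} (PM) if
\[
U_{-i}(v)\le U_{-i}(0,v_{-i})\qquad\text{for all $v$ and $i$.}
\]
A \emph{restriction} of $M$ is the mechanism induced on some of the agents when the bids of the rest are fixed.

A \emph{menu} for agent $i$ is a function $p:X_i\to[0,\infty]$ with $p(\emptyset)=0$. We write
\[
\phi(v_i,p)=\max_{T\in X_i}\big(v_i(T)-p(T)\big),
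\]
and we denote the set of maximizers, the \emph{demand} of $v_i$ at $p$, by $D(v_i,p)$.

\subsection{Two notions of spitefulness}

\begin{definition}[\citealp{ALS}]
A mechanism is \emph{SIC} if it is IC and, for all $v$ and $i$, every costless bid $b_i$ with $U_{-i}(b_i,v_{-i})\le U_{-i}(v)$ satisfies $U_{-i}(b_i,v_{-i})=U_{-i}(v)$. It is \emph{ESIC} if it is IC and, for all $v$ and $i$, every costless bid $b_i$ satisfies $U_{-i}(b_i,v_{-i})\ge U_{-i}(v)$.
\end{definition}

ESIC implies SIC, and the two agree when $n=2$.

\section{Characterizing Spite-Free mechanisms}\label{sec:char}

Section~\ref{sec:main} presents the general result. Section~\ref{sec:binary} gives the closed form for binary environments, and Section~\ref{sec:anon} derives an impossibility result.

\subsection{Main result}\label{sec:main}

\begin{definition}\label{def:nested}
A two-agent mechanism is a \emph{nested-menu mechanism} if there are \emph{list menus} $m_1,m_2$ and, for $\{i,j\}=\{1,2\}$ and every $T\in X_i$ with $m_i(T)<\infty$, a \emph{residual menu} $r_j^T\ge m_j$, such that the following hold for both choices of $(i,j)$.
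\begin{itemize}
\item[(N1)] Any two residual menus of agent $j$ are comparable: $r_j^T\le r_j^{T'}$ or $r_j^{T'}\le r_j^T$.
\item[(N2)] If $r_j^T\ne m_j$, then the price of $T$ in every residual menu of agent $i$ is $m_i(T)$.
\item[(N3)] At the profile $v$, agent $j$ gets a bundle $Y\in D(v_j,q_j)$ and pays $q_j(Y)$, where
\[
q_j=\max\{r_j^T: T\in D(v_i,m_i)\}.
\]
\item[(N4)] If $U_j(v)<\phi(v_j,m_j)$, then the bundle $T=A_i(v)$ satisfies $\phi(v_j,r_j^T)=U_j(v)$.
\end{itemize}
\end{definition}

Condition (N1) ranks the bundles of an agent by the harm they do to her opponent. By (N3), an indifferent agent is treated as if she had chosen the most harmful bundle she demands, so she has nothing to gain from a spiteful bid. By (N2), the opponent cannot raise the price of a harmful bundle. Condition (N4) is a tie-breaking rule: the bundle that an agent actually gets must account for the harm attributed to her.

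The prices are otherwise free. Take any menus that satisfy (N1) and (N2), such that $(T,Y)$ is feasible whenever $r_2^T(Y)$ and $r_1^Y(T)$ are both finite. If $q_j\ne m_j$, give agent $i$ a bundle $T\in D(v_i,m_i)$ with $r_j^T=q_j$, which lies in $D(v_i,q_i)$ by (N2). Otherwise give her any bundle in $D(v_i,q_i)$. The resulting allocation is feasible and satisfies (N3) and (N4).

\begin{theorem}\label{thm:main}
Let $M$ be a mechanism for which at least one of the following holds:
\begin{itemize}
\item[\rm(a)] $M$ is single-winner, as is always the case with one item;
\item[\rm(b)] there are two agents;
\item[\rm(c)] $M$ is population monotone.
\end{itemize}
Then the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $M$ is IR and SIC.
\item[\rm(ii)] $M$ is IR and ESIC.
\item[\rm(iii)] Every two-agent restriction of $M$ is a nested-menu mechanism.
\end{itemize}
In cases {\rm(a)} and {\rm(c)}, they also imply that at every profile the agents can be ranked so that each agent's payoff is unchanged when all lower-ranked agents bid zero. The equivalence of {\rm(ii)} and {\rm(iii)} holds for every mechanism.
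\end{theorem}

The proof is in Appendix~\ref{app:main}. The next example shows two features that cannot arise with one item.

\begin{example}\label{ex:two}
There are two agents and two items, $a_1$ and $a_2$.

\emph{A swap.} Both list menus price each item at $1$ and the pair at $\infty$. The menu $r_j^{\{a_i\}}$ raises the price of $a_i$ to $\infty$, and all other residual menus are list menus. Thus agent $i$ is guaranteed $a_i$, and she may buy $a_j$ if agent $j$ does not demand it. This mechanism is SIC and PM, yet neither agent has a fixed menu. The ranking in Theorem~\ref{thm:main} must therefore depend on the profile.

\emph{A joint offer.} The list menu of agent $i$ offers only $a_i$, at price $1$. Let $r_j^{\{a_i\}}=m_j$, and let $r_j^\emptyset$ offer nothing. The mechanism that serves both agents if both bid more than $1$, and neither otherwise, is SIC but not PM.
\end{example}

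\subsection{Binary environments and the single item}\label{sec:binary}

In a binary environment a type is a number. A \emph{threshold tree} is a finite binary tree whose inner nodes are labeled by an agent and a threshold in $[0,\infty]$, with each agent appearing exactly once on each path from the root to a leaf. A profile $v$ determines a path: at a node $(i,t)$, move to the \emph{accept} subtree if $v_i\ge t$, and to the \emph{reject} subtree otherwise. Let $t_i(v)$ be the threshold of agent $i$ on this path, and let $W_i(v)=\max\{v_i-t_i(v),0\}$ be her payoff in the tree.

\begin{definition}\label{def:tree}
A threshold tree is \emph{monotone} if, at every node with a finite threshold and for all bids, the payoff of each later agent in the accept subtree is at most her payoff in the reject subtree. A mechanism \emph{follows} the tree if, for all $v$ and $i$:
\begin{itemize}
\item agent $i$ pays $t_i(v)$ if she is served, and $0$ otherwise;
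\item she is served if $v_i>t_i(v)$, and is not served if $v_i<t_i(v)$;
\item she is served if $v_i=t_i(v)$ and $W(v)\ne W(0,v_{-i})$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:tree}
In a binary environment, a mechanism is IR, SIC, and PM if and only if it follows a monotone threshold tree.
\end{theorem}

With one item, the first acceptance ends the sale, and the tree reduces to a list.

\begin{corollary}\label{cor:one}
A mechanism for one item is IR and SIC if and only if there are a ranking of the agents and thresholds $t_i\in[0,\infty]$ such that the following holds at every profile $v$. Unserved agents pay $0$. If no agent has $v_i\ge t_i$, the item is not sold. Otherwise the first such agent $i$ buys it for $t_i$, with one permitted exception: the item may remain unsold if $v_i=t_i$ and the second such agent $j$, if there is one, has $v_j=t_j$.
\end{corollary}

Both results are proved in Appendix~\ref{app:tree}. Corollary~\ref{cor:one} agrees with Theorem~1 of \citet{ALS} when no bid equals its threshold. At ties, their Definition~3 needs adjusting in both directions. Let all thresholds be $1$ and rank the agents by index. With two agents, that definition allows agent $2$ to win at $(1,1)$ but requires her to lose at $(1,2)$, which violates IC. With three agents, it forbids leaving the item unsold at $(1,1,2)$, which is compatible with SIC.

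\subsection{Anonymous Spite-Free mechanisms}\label{sec:anon}

A mechanism is \emph{anonymous} if permuting the bids permutes the bundles and payments in the same way. The next result extends Corollary~1 of \citet{ALS}.

\begin{corollary}
In a combinatorial auction, an anonymous, IR, SIC, and PM mechanism never allocates an item.
\end{corollary}

\begin{proof}
If all agents submit the same bid, they get the same bundle, which must be empty. By Theorem~\ref{thm:main}, the top-ranked agent also has payoff $0$ with this bid when all others bid zero. The bid was arbitrary, so by anonymity and PM all payoffs are always $0$. If an agent were ever served, a type with a large value for that bundle would have a positive payoff, by IC.
\end{proof}

\section{Extensions and Open problems}\label{sec:ext}

\subsection{Dropping population monotonicity}

Cases (a) and (b) of Theorem~\ref{thm:main} identify exactly the auction sizes for which no further assumption is needed.

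\begin{proposition}\label{prop:sharp}
In the combinatorial auction with $n\ge2$ agents and $K$ items, all IR and SIC mechanisms are ESIC if and only if $n=2$ or $K=1$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, and since further agents and items can be ignored, it suffices to give a counterexample with $n=3$ and $K=2$. Let $x_1,x_2$ be the bids of agents $1,2$ for $\{a_1\}$, and let $x_3$ be the bid of agent $3$ for $\{a_2\}$.
\begin{itemize}
\item If $x_1>1$, agent $1$ buys $a_1$ for $1$, and agent $3$ buys $a_2$ for $1$ if $x_3>1$.
\item If $x_1\le1$, $x_2>1$, and $x_3>2$, agent $2$ buys $a_1$ for $1$ and agent $3$ buys $a_2$ for $2$.
\item Otherwise nothing is sold.
\end{itemize}
This mechanism is IR and IC. Agents $2$ and $3$ can hurt someone only by canceling their joint purchase, which is costly. Agent $1$ can costlessly change the outcome only when her value is $1$, by raising her bid. If this hurts anyone, then the joint purchase was taking place, and agent $3$ gains. Hence the mechanism is SIC. It is not ESIC, because at $x=(1,2,3)$ this deviation hurts agent $2$.
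\end{proof}

Joint purchases let the designer arrange that a spiteful deviation always benefits somebody. The next theorem, proved in Appendix~\ref{app:embed}, shows that a fixed number of them suffices to protect any mechanism.

\begin{theorem}\label{thm:embed}
Let $N$ be an IR and IC mechanism for the combinatorial auction with $n$ agents and $K$ items, and let $\ep>0$. There is an IR and SIC mechanism for $n+6$ agents and $K+4$ items with the following property. Each new agent has a designated new item, and whenever every new agent bids at least $\ep$ for her designated item, the original agents get exactly the bundles and payments that $N$ assigns to their bids on the original items.
\end{theorem}

A description of all IR and SIC combinatorial auctions would therefore contain a description of all IR and IC ones. Taking $N$ to be the second-price auction also shows that, in an SIC mechanism, a losing agent may control the price paid by a winner.

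\subsection{Summary}

The single-item characterization extends to any number of items when there are two agents or the mechanism is population monotone. Outside these cases SIC can be much weaker than ESIC, which suggests that ESIC is the more suitable requirement in large auctions.

Several questions remain. For three or more agents with general bundles, our description is pairwise, and we do not have a closed form like that of Theorem~\ref{thm:tree}. We also have not determined the smallest number of agents and items that must be added in Theorem~\ref{thm:embed}. Lastly, the proofs use the full domain of valuations, so they do not cover restricted domains such as additive or submodular valuations.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

After some preparations, we prove three statements about IR mechanisms:
\begin{itemize}
\item SIC and PM together imply ESIC (Proposition~\ref{prop:pm}).
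\item Single-winner SIC mechanisms are PM (Proposition~\ref{prop:single}).
\item Two-agent ESIC mechanisms are exactly the nested-menu mechanisms (Proposition~\ref{prop:two}).
\end{itemize}

\subsection{Preparations}

It is convenient to allow negative values. Extend an IR and IC mechanism $M$ to all real-valued types with $v_i(\emptyset)=0$ as follows. At $v$, run $M$ on the positive part $v^+$. If $v_i(A_i(v^+))<0$, replace the bundle of agent $i$ by $\emptyset$; her payment is then $0$, by IR. This gives $U(v)=U(v^+)$. A type $v_i$ who bids $b_i$ obtains at most what $v_i^+$ obtains in $M$ by bidding $b_i^+$. Hence the extension is IR and IC, and if $b_i$ is costless for $v_i$, then $b_i^+$ is costless for $v_i^+$ in $M$. So SIC and ESIC pass to the extension, as does the single-winner property.

Let $o$ (or $o_i$) be the type that values every nonempty bundle at $-1$. By IR it always gets $\emptyset$ and pays $0$. Since $o^+=0$, the mechanism $M$ is PM if and only if its extension satisfies
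\[
U_{-i}(v)\le U_{-i}(o_i,v_{-i})\qquad\text{for all $v$ and $i$.}
\]
Unless stated otherwise, mechanisms in this appendix are IR and IC, are defined on all real-valued types, and are called PM if they satisfy this inequality. We allow $n=1$ as a base for inductions.

By IC, the payment of agent $i$ is determined by her bundle and $v_{-i}$. Pricing unattainable bundles at $\infty$ defines her \emph{menu against $v_{-i}$}. She gets a bundle that she demands at this menu, and a bid is costless exactly when it yields such a bundle. For $c\in\mathbb R$, let $v_i-c$ be the type obtained by subtracting $c$ from the value of every nonempty bundle. We use five elementary facts.

\begin{itemize}
\item[(F1)] For $c\ge0$, the payoff of $v_i-c$ against $v_{-i}$ is $\max\{U_i(v)-c,0\}$. If $c>U_i(v)$, this type demands only $\emptyset$. If $c<U_i(v)$, it has the same demand as $v_i$. If $c=U_i(v)$, the bid $v_i$ is costless for it.

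\item[(F2)] Let $p,p'$ be menus with $p(T)<\infty$, and suppose $p'(Y)<p(Y)$ for some $Y$. Then some type $t$ has $D(t,p)=\{T\}$ and $\phi(t,p')>\phi(t,p)$. Indeed, take any $s$ with $D(s,p)=\{T\}$. If $Y=T$, let $t=s$. Otherwise change only the value of $Y$, so that $t(Y)-p(Y)<\phi(s,p)<t(Y)-p'(Y)$.

\item[(F3)] Under ESIC, two types of agent $i$ that are costless for each other against $v_{-i}$ give the same vector $U_{-i}$. This applies if they have the same demand, or if one gets $T$ and the other demands only $T$.

\item[(F4)] Under SIC and PM, if $A_i(v)=\emptyset$, then $U_{-i}(v)=U_{-i}(o_i,v_{-i})$. Indeed, PM gives ``$\le$'', and $v_i$ is costless for $o_i$.

\item[(F5)] Fixing the bid of an agent preserves IR, IC, ESIC, PM, and the single-winner property. It preserves SIC if the payoff of the fixed type is identically zero.
\end{itemize}

\subsection{Population monotone SIC mechanisms are ESIC}

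In a PM mechanism, let $m_i$ be the menu of agent $i$ when all others bid $o$. Then $U_i(v)\le\phi(v_i,m_i)$ for all $v$, so by (F2) every menu of agent $i$ is at least $m_i$. Call agent $i$ \emph{unhindered} at $v$ if $U_i(v)=\phi(v_i,m_i)$, and \emph{hindered} otherwise. By PM, an unhindered agent remains so when another agent's bid is replaced by $o$.

\begin{proposition}\label{prop:pm}
An IR, SIC, and PM mechanism is ESIC, and at every profile some agent is unhindered.
\end{proposition}

\begin{proof}
We use induction on $n$; the case $n=1$ is trivial. Call a type $\theta$ of agent $i$ \emph{null} if $\phi(\theta,m_i)=0$. Its payoff is identically zero, so by (F5) the induction hypothesis applies to the restriction $M(\theta,\cdot)$. For any type $v_i$, the type
\[
\hat v_i=v_i-\phi(v_i,m_i)
\]
is null.

\step{1} \emph{If $\theta$ is null and $D(\theta,m_i)\subseteq D(v_i,m_i)\cup\{\emptyset\}$, then $U_{-i}(v_i,x)\le U_{-i}(\theta,x)$ for every profile $x$ of the other agents.}

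We first claim that
\begin{equation}\label{eq:nodom}
U_{-i}(\theta,x)\le U_{-i}(v_i,x)\quad\Longrightarrow\quad U_{-i}(\theta,x)=U_{-i}(v_i,x).
\end{equation}
If $\theta$ gets $\emptyset$ against $x$, this follows from (F4) and PM. Suppose $\theta$ gets $T\ne\emptyset$. Its payoff is zero, so it pays $\theta(T)\le m_i(T)$. No price is below $m_i$, so it pays exactly $m_i(T)$, and $T\in D(\theta,m_i)$. Hence $T\in D(v_i,m_i)$, the bid $\theta$ is costless for $v_i$, and \eqref{eq:nodom} follows from SIC.

Now suppose that $U_k(v_i,x)>U_k(\theta,x)$ for some $x$ and $k\neq i$. Choose such an $x$ that minimizes the number of agents with a positive payoff at $(\theta,x)$. By \eqref{eq:nodom}, there is $j\ne i,k$ with
\[
c:=U_j(\theta,x)>U_j(v_i,x).
\]
Obtain $x'$ from $x$ by replacing $x_j$ with $x_j-c$. At $(v_i,x')$ agent $j$ gets $\emptyset$, so (F4) and PM give $U_k(v_i,x')\ge U_k(v_i,x)$. At $(\theta,x')$ her payoff is $0$ and the bid $x_j$ is costless. Since $M(\theta,\cdot)$ is ESIC, $U_l(\theta,x')\le U_l(\theta,x)$ for all $l\ne i,j$. Thus $x'$ is a counterexample with fewer positive payoffs, a contradiction.

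\step{2} \emph{For all $v$ and $i$,}
\begin{equation}\label{eq:hat}
U_{-i}(v)\le U_{-i}(\hat v_i,v_{-i})=
\begin{cases}
U_{-i}(v)&\text{if $i$ is unhindered at $v$,}\\
U_{-i}(o_i,v_{-i})&\text{if $i$ is hindered at $v$.}
\end{cases}
\end{equation}

The inequality is Step~1 with $\theta=\hat v_i$. If $i$ is unhindered, then $v_i$ is costless for $\hat v_i$ by (F1), and SIC turns the inequality into an equality. If she is hindered, then $\hat v_i$ gets $\emptyset$, and (F4) applies.

\step{3} \emph{If $g\ne i$ is unhindered at $(o_i,v_{-i})$, then the menu of agent $i$ against $v_{-i}$ does not change when $v_g$ is replaced by $\hat v_g$.}

Let $p$ and $\hat p$ be her menus before and after the replacement. The inequality in \eqref{eq:hat}, applied to $g$, holds for every type of agent $i$, so $\hat p\le p$. Suppose $\hat p(T)<p(T)$. Let $b_i$ value $T$ strictly between these two prices, and value all other nonempty bundles at $-1$. Then $b_i$ gets $\emptyset$ against $v_{-i}$, so by (F4) agent $g$ is unhindered at $(b_i,v_{-i})$. By \eqref{eq:hat}, $\phi(b_i,\hat p)=\phi(b_i,p)=0$. This contradicts $b_i(T)>\hat p(T)$.

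\step{4} \emph{At every profile some agent is unhindered.}

Suppose that all agents are hindered at $v$. For each $i$, let $G_i$ be the set of agents other than $i$ who are unhindered at $(o_i,v_{-i})$. By the induction hypothesis for $M(o_i,\cdot)$, this set is nonempty. Choose $i$ with $|G_i|$ minimal, and take $g\in G_i$.

Since $g$ is hindered at $v$, \eqref{eq:hat} and Step~3 give
\[
U_i(o_g,v_{-g})=U_i(\hat v_g,v_{-g})=U_i(v).
\]
Hence $i\notin G_g$. For $l\ne i,g$,
\[
U_l(o_g,v_{-g})=U_l(\hat v_g,v_{-g})\le U_l(\hat v_g,o_i,v_{-\{i,g\}})=U_l(o_i,v_{-i}).
\]
Here the inequality is PM, and the last equality is \eqref{eq:hat}, since $g\in G_i$. Therefore $G_g\subseteq G_i\setminus\{g\}$, contrary to the choice of $i$.

\step{5} \emph{Let $p\ne m_i$ be the menu of agent $i$ against $v_{-i}$, and let $D(s,p)=\{T\}$. Then some agent $g\ne i$ is unhindered at $(s,v_{-i})$.}

By (F2), there is a type $t$ with $D(t,p)=\{T\}$ such that $i$ is hindered at $(t,v_{-i})$. By Step~4, some $g\ne i$ is unhindered there, and hence also at $(o_i,v_{-i})$. Suppose that $g$ is hindered at $(s,v_{-i})$. Choose $c$ with $U_g(s,v_{-i})<c<\phi(v_g,m_g)$, and let $e=v_g-c$. Then $\hat e=\hat v_g$.

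In the rest of this step we list only the types of $i$ and $g$. By (F1), agent $g$ is unhindered and has a positive payoff at both $(t,e)$ and $(o,e)$, while she gets $\emptyset$ at $(s,e)$. By Step~3, agent $i$ faces the same menu $p$ against $v_g$, $\hat e$, and $e$. For every $l\ne i,g$,
\[
U_l(t,e)=U_l(t,\hat e)=U_l(s,\hat e)=U_l(s,o)=U_l(s,e).
\]
The first and third equalities are \eqref{eq:hat}. The second is (F3) for the ESIC mechanism in which $g$ bids $\hat e$, and the fourth is (F4). So at $(t,e)$ the costless bid $s$ hurts $g$ and changes no other payoff. This contradicts SIC.

\step{6} \emph{The mechanism is ESIC.}

Fix $i$ and $v_{-i}$, and let $p$ be the menu of agent $i$. Let $D(s,p)=\{T\}$. We claim that
\begin{equation}\label{eq:strict}
U_{-i}(v_i,v_{-i})\le U_{-i}(s,v_{-i})\qquad\text{whenever } T\in D(v_i,p).
\end{equation}
If $p=m_i$, apply Step~1 with $\theta=\hat s$, and then apply \eqref{eq:hat} to $s$, which is unhindered. If $p\ne m_i$, take $g$ from Step~5. Her payoff at $(s,v_{-i})$ is the largest possible, so \eqref{eq:strict} holds in her coordinate. She is also unhindered at $(o_i,v_{-i})$, so by Step~3 agent $i$ faces $p$ against $\hat v_g$ as well. For $l\ne i,g$, again listing only two types,
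\[
U_l(v_i,v_g)\le U_l(v_i,\hat v_g)\le U_l(s,\hat v_g)=U_l(s,v_g).
\]
The middle inequality holds because $M(\hat v_g,\cdot)$ is ESIC, and the other two relations are \eqref{eq:hat}. This proves \eqref{eq:strict}.

Finally, let $b_i$ be costless for $v_i$, let $T$ be the bundle it yields, and choose $s$ as above. By \eqref{eq:strict}, $U_{-i}(b_i,v_{-i})\le U_{-i}(s,v_{-i})$. Since $b_i$ is costless for $s$, SIC gives equality. Applying \eqref{eq:strict} to $v_i$ now yields $U_{-i}(v)\le U_{-i}(b_i,v_{-i})$.
\end{proof}

\subsection{Single-winner SIC mechanisms are population monotone}

As in the single-item argument of \citet{ALS}, the next proof exploits the fact that a losing bid can be perturbed in infinitely many ways.

\begin{proposition}\label{prop:single}
An IR, SIC, and single-winner mechanism is PM.
\end{proposition}

\begin{proof}
We use induction on $n$; the case $n=1$ is trivial. By (F5) and the induction hypothesis, each $M(o_i,\cdot)$ is SIC and PM, and so satisfies (F4). At most one agent has a positive payoff at any profile. We use two consequences of IR and SIC.
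\begin{itemize}
\item[(Z1)] If $b_i$ is costless at $v$ and $U_{-i}(b_i,v_{-i})=0$, then $U_{-i}(v)=0$.
\item[(Z2)] If $c=U_l(v)>0$, then $U(v_l-c,v_{-l})=0$. This follows from (F1) and (Z1).
\end{itemize}
Fix $i$. Call a profile $x$ \emph{bad} if $U_l(x)>U_l(o_i,x_{-i})$ for some $l\ne i$. In that case $l$ is the winner at $x$, so $o_i$ is costless for $x_i$. By SIC, some $k\ne i,l$ has $U_k(o_i,x_{-i})>0$. We must show that no profile is bad.

\step{1} \emph{If $x$ is bad with winner $l$, then agent $i$ is served with payoff $0$ at $(o_l,x_{-l})$.}

Take $k$ as above, and let $z=(x_l-U_l(x),x_{-l})$. By (Z2), $U(z)=0$. Agent $l$ gets $\emptyset$ at $(o_i,x_{-i})$, where $k$ wins, and by (F1) also at $(o_i,z_{-i})$. By (F4) for $M(o_i,\cdot)$,
\begin{equation}\label{eq:k}
U_k(o_i,z_{-i})=U_k(o_i,o_l,x_{-\{i,l\}})=U_k(o_i,x_{-i})>0.
\end{equation}
By (Z1), the bid $x_i$ is not costless for $o_i$ against $z_{-i}$. So $i$ is served at $z$, and $l$ is not. Then $z_l$ is costless for $o_l$, and (Z1) gives $U(o_l,x_{-l})=0$. If $i$ got $\emptyset$ at this profile, (F4) for $M(o_l,\cdot)$ would contradict \eqref{eq:k}.

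\step{2} \emph{No profile is bad.}

Let $v$ be bad with winner $j$, and let $k\ne i,j$ have $c:=U_k(o_i,v_{-i})>0$. Agent $i$ demands only $\emptyset$ at $v$. Otherwise she could costlessly become the winner, contrary to (Z1). So for all small $\delta>0$, the type $v_i+\delta$ gets $\emptyset$ against $v_{-i}$.

For each $l\neq i$, there is at most one $\delta$ for which $v_i+\delta$ is served with payoff $0$ against $(o_l,v_{-\{i,l\}})$. By Step~1, we can therefore choose a small $\delta>0$ such that $(v_i+\delta,v_{-i})$ is not bad. Since $v_i+\delta$ is costless for $o_i$, SIC gives $U_{-i}(v_i+\delta,v_{-i})=U_{-i}(o_i,v_{-i})$.

Let $v'=(v_k-c,v_{-k})$. By (Z2), all payoffs vanish at both $(v_i+\delta,v'_{-i})$ and $(o_i,v'_{-i})$. The first fact gives $U_i(v')=0$, so $o_i$ is costless at $v'$. The second fact and (Z1) then give $U(v')=0$. But $U_k(v)=0$, so the bid $v_k-c$ yields $\emptyset$ and is costless at $v$. By (Z1), $U_j(v)=0$, a contradiction.
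\end{proof}

\subsection{Two agents}

\begin{proposition}\label{prop:two}
A two-agent mechanism on nonnegative types is IR and ESIC if and only if it is a nested-menu mechanism.
\end{proposition}

\begin{proof}
Consider first a nested-menu mechanism. It is IR and IC by (N3), since $q_j$ does not depend on $v_j$. Let $b_1$ be costless at $v$. If $U_2(b_1,v_2)=\phi(v_2,m_2)$, agent $2$ is not hurt. Otherwise every bundle $Y\in D(v_2,m_2)$ costs more than $m_2(Y)$ in some residual menu, so $r_1^Y=m_1$ by (N2). Thus agent $1$ faces $m_1$, and $T=A_1(b_1,v_2)$ belongs to $D(v_1,m_1)$. By (N3) at $v$ and (N4) at $(b_1,v_2)$,
\[
U_2(v)\le\phi(v_2,r_2^T)=U_2(b_1,v_2).
\]
By symmetry, the mechanism is ESIC.

Conversely, let $M$ be IR and ESIC, and extend it to real-valued types. We do not assume PM here. Each step below also holds with the agents exchanged.

\step{1} \emph{If $U_1(v_1,v_2')>U_1(v_1,v_2)$ for some $v_2'$, then $U_2(v_1,v_2)=U_2(o,v_2)$.}

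Choose $c$ strictly between these two payoffs of agent $1$. Let $q$ and $q'$ be the menus of agent $2$ against $v_1$ and $v_1-c$, respectively. Put $Z=A_2(v_1,v_2)$ and $Z'=A_2(v_1,v_2')$. By (F3), $Z\ne Z'$.

Let $b$ be any type with $D(b,q)=\{Z'\}$. By (F3), $U_1(v_1,b)>c$. So $v_1$ and $v_1-c$ have the same demand against $b$, and (F3) gives $\phi(b,q')=\phi(b,q)$. This holds for all such $b$, so (F2) implies $q'\ge q$. The equality then forces $q'(Z')=q(Z')$ and $D(b,q')=\{Z'\}$.

Suppose that $q'(Z)>q(Z)$, so that $Z\neq\emptyset$. Fix $b$ as above, and obtain $b'$ by changing only the value of $Z$, so that
\[
b'(Z)-q'(Z)<\phi(b,q)<b'(Z)-q(Z).
\]
Then $D(b',q)=\{Z\}$ and $D(b',q')=\{Z'\}$. By (F3),
\[
U_1(v_1,b')=U_1(v_1,v_2)<c\qquad\text{and}\qquad U_1(v_1-c,b')=U_1(v_1-c,b)>0,
\]
which contradicts (F1).

Hence $q'(Z)=q(Z)$. Together with $q'\ge q$, this gives $U_2(v_1,v_2)=U_2(v_1-c,v_2)$. The type $v_1-c$ demands only $\emptyset$ against $v_2$, so the last payoff equals $U_2(o,v_2)$ by (F3).

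\medskip
Let $m_i$ be the pointwise infimum of all menus that agent $i$ can face. Then $\phi(v_i,m_i)=\sup_{v_j}U_i(v_i,v_j)$.

\step{2} \emph{If the menu $p$ of agent $1$ against $v_2$ differs from $m_1$, then $U_2(v_1,v_2)=\phi(v_2,m_2)$ for all $v_1$.}

Some $v_2'$ gives agent $1$ a lower price for some bundle. Given $v_1$, (F2) provides a type $t$ that demands only $A_1(v)$ at $p$ and has $U_1(t,v_2')>U_1(t,v_2)$. By (F3) and Step~1, $U_2(v)=U_2(t,v_2)=U_2(o,v_2)$. So $U_2(\cdot,v_2)$ is constant, and it equals its supremum.

\step{3} \emph{The residual menus, and condition {\rm(N3)}.}

For each $T$ with $m_1(T)<\infty$, choose $s_T$ with $D(s_T,m_1)=\{T\}$. Let $r_2^T$ be the menu of agent $2$ against $s_T$, so that $r_2^T\ge m_2$. For every $v$,
\begin{equation}\label{eq:min}
U_2(v)=\min_{T\in D(v_1,m_1)}\phi(v_2,r_2^T).
\end{equation}
Indeed, if agent $1$ does not face $m_1$ against $v_2$, all these quantities are equal by Step~2. If she does, ESIC gives ``$\le$'', and (F3) gives equality at $T=A_1(v)$. Apply \eqref{eq:min} to the types $v_2$ that have a negative value for all nonempty bundles but one. This shows that the menu of agent $2$ against $v_1$ is the pointwise maximum of the menus $r_2^T$ with $T\in D(v_1,m_1)$, which is (N3).

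\step{4} \emph{Conditions {\rm(N1)}, {\rm(N2)}, and {\rm(N4)}.}

If (N1) fails, then $r_2^T(Y)<r_2^{T'}(Y)$ and $r_2^{T'}(Y')<r_2^T(Y')$ for some $T,T',Y,Y'$. Take $v_1$ with $D(v_1,m_1)=\{T,T'\}$. Let $v_2$ value each of $Y$ and $Y'$ strictly between its two prices, and value all other nonempty bundles at $-1$. Then $U_2(v)=0$ by (N3), while $U_2(v)>0$ by \eqref{eq:min}, a contradiction.

If $r_2^T\ne m_2$, then Step~2, with the agents exchanged, shows that $s_T$ obtains $\phi(s_T,m_1)$ against every bid. All menus of agent $1$ are at least $m_1$, and $s_T$ demands only $T$ at $m_1$. So $T$ costs $m_1(T)$ in all of them, which gives (N2).

If $U_2(v)<\phi(v_2,m_2)$, then agent $1$ faces $m_1$ by Step~2. For $T=A_1(v)$, (F3) gives $U_2(v)=U_2(s_T,v_2)=\phi(v_2,r_2^T)$, which is (N4).
\end{proof}

\subsection{The end of the proof}

A mechanism is IR and ESIC if and only if all its two-agent restrictions are. So (ii) and (iii) are equivalent for every mechanism, by Proposition~\ref{prop:two}. Clearly (ii) implies (i). The converse holds by definition in case (b), by Proposition~\ref{prop:pm} in case (c), and by Propositions~\ref{prop:single} and~\ref{prop:pm} in case (a).

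To obtain the ranking at $v$ in cases (a) and (c), rank first an agent who is unhindered at $v$, and fix her bid. By (F5), the restriction is IR, ESIC, and PM. Rank second an agent who is unhindered in this restriction, and continue in the same way. Each agent's payoff is then unchanged when all later agents bid $o$, or equivalently $0$. \qed

\section{Proofs of Theorem \ref{thm:tree} and Corollary \ref{cor:one}}\label{app:tree}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Let $M$ follow a monotone tree. Since $t_i(v)$ does not depend on $v_i$, the mechanism is IR and IC, and $U=W$. Fix $v_{-i}$ and let $t=t_i(v)$. The vector $W_{-i}$ takes one value for bids below $t$, and a weakly smaller value for bids of at least $t$. This gives PM, and it shows that a type $v_i\ge t$ cannot hurt anyone. For a type $v_i<t$, a costless bid must leave her unserved. Such a bid is either below $t$, or equal to $t$ and yields the same payoffs as the bid $0<t$. In both cases $W_{-i}$ is unchanged. So $M$ is ESIC.

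Conversely, let $M$ be IR, SIC, and PM, and extend it to real-valued types. By Proposition~\ref{prop:pm} it is ESIC.

\step{1} \emph{Let $t$ be the price of agent $i$ against $v_{-i}$. Then $U_{-i}(v)=U_{-i}(o,v_{-i})$ if $v_i<t$, and $U_{-i}(v)=U_{-i}(t+1,v_{-i})$ if $v_i\ge t$.}

For $v_i\ne t$ this is (F3). For $v_i=t$, (F3) shows that $U_{-i}(v)$ equals one of the two vectors. By ESIC it is at most the second, which by PM is at most the first. So it equals the second. In particular, each agent's payoff is nonincreasing in the bids of the others.

\step{2} \emph{Some agent faces a constant price.}

Let $m_i$ denote the price of agent $i$ when all others bid $o$. By PM, her price is never lower. If some $m_f$ is infinite, take agent $f$. Otherwise, by Proposition~\ref{prop:pm}, some agent $f$ is unhindered at $(L,\dots,L)$ for arbitrarily large $L$. Given $v_{-f}$, choose such an $L$ that exceeds $m_f$ and all bids in $v_{-f}$. By Step~1, $U_f(L,v_{-f})\ge L-m_f>0$. So her price against $v_{-f}$ is $m_f$.

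\step{3} \emph{The tree.}

We show by induction on the number of agents that $U$ is the payoff function of a monotone tree. Label the root $(f,m_f)$. As the reject subtree, use a tree for the restriction in which $f$ bids $o$. As the accept subtree, use a tree for the restriction in which she bids $m_f+1$, or a copy of the reject subtree if $m_f=\infty$. These trees exist by (F5) and induction. By Step~1, $U=W$, and by PM the tree is monotone at the root.

Since $U=W$, the price of agent $i$ in $M$ is $t_i(v)$. If she is unserved at $v_i=t_i(v)$, then (F4) gives $W(v)=W(0,v_{-i})$. So $M$ follows the tree.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Given a ranking and thresholds, consider the tree that visits the agents in this order and sets all thresholds to $\infty$ after an acceptance. It is monotone, and every mechanism described in the corollary follows it.

Conversely, an IR and SIC mechanism for one item is PM by Proposition~\ref{prop:single}, and so it follows a monotone tree. On the path of any profile, all thresholds after the first acceptance are infinite, since otherwise raising two bids would force two agents to be served. Read the ranking and the thresholds off the path of rejections. If one of these thresholds is $0$, replace all later ones by $\infty$, as those nodes are never reached. Definition~\ref{def:tree} now reduces to the stated rule.
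\end{proof}

\section{Proof of Theorem \ref{thm:embed}}\label{app:embed}

\noindent\textbf{Step 1:} \emph{The mechanism.}

Call the new agents $g,h,c_1,c_2,c_3,c_4$. Designate the first new item for $g$, the second for $h$, the third for both $c_1$ and $c_4$, and the fourth for both $c_2$ and $c_3$. A new agent can get only her designated item, and by her \emph{bid} we mean her bid for that item alone. Let $z$ be the profile of the original agents' bids on bundles of original items. Fix an injection $\eta$ from the set of all such profiles into $(0,\ep)$; one exists because this set has the cardinality of the continuum.

Call a profile \emph{active} if $c_1,\dots,c_4$ all have positive bids, $g$ bids more than $\eta(z)$, and $h$ bids more than $\ep-\eta(z)$. At an active profile, $g$ and $h$ are served at the prices $\eta(z)$ and $\ep-\eta(z)$. The agents $c_k$ never pay. The rest of the outcome is as follows.
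\begin{itemize}
\item If the profile is active and both $g$ and $h$ bid at least $\ep$, serve $c_1,c_3$ and run $N$ on $z$.
\item At any other active profile, serve $c_2,c_4$.
\item At an inactive profile, serve $c_1,c_2$ if both have positive bids. Failing that, serve $c_3,c_4$ if both have positive bids. We call these two pairs the \emph{default pairs}.
\end{itemize}
Nothing else is allocated or paid. The allocation is feasible, and $N$ is run whenever all new agents bid at least $\ep$.

\step{2} \emph{The mechanism is IR and IC.}

Since $0<\eta(z)<\ep$, whether $N$ is run does not depend on the bids of the original agents. So IR and IC for these agents follow from those of $N$. Each of $g$ and $h$ faces a price, possibly infinite, that does not depend on her own bid. The bid of $c_k$ matters only through whether it is positive; she never pays, and she is not served if she bids $0$. Note also that a truthful new agent has a positive payoff exactly when she is served.

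\step{3} \emph{The mechanism is SIC.}

Consider a costless deviation by an agent $i$. Let $\Gamma$ and $\Gamma'$ be the sets of new agents served before and after it. Each is one of
\[
\emptyset,\quad\{c_1,c_2\},\quad\{c_3,c_4\},\quad\{g,h,c_1,c_3\},\quad\{g,h,c_2,c_4\}.
\]
We show that either no other agent's payoff changes, or some other agent gains.

Suppose that $\Gamma'=\Gamma$. If the profile is inactive, or if $z$ is unchanged, the outcome is unchanged. Otherwise $i$ is an original agent and $\eta(z)$ changes, so one of $g$ and $h$ pays less and gains.

Suppose that $\Gamma'\ne\Gamma$ and $\Gamma'\ne\emptyset$. It suffices to find an agent other than $i$ in $\Gamma'\setminus\Gamma$. This set has at least two members unless the deviation leads from an active profile to a default pair. In that case it consists of a single agent $c_k$, whose bid is positive both before and after the deviation. A change between positive bids of $c_k$ does not affect the outcome, so $c_k\ne i$.

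Finally, suppose that $\Gamma'=\emptyset\ne\Gamma$. A single deviation from an active profile leaves one default pair with two positive bids, so $\Gamma$ must be a default pair. Then $i$ belongs to this pair and has changed her bid to $0$. She loses a positive payoff, so the deviation is not costless. \qed

\end{document}
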